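# Learning Without Deciding What to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a complex environment can settle for a learning target that is cheaper to identify than optimal behavior. Existing agents choose this target by solving a rate-distortion problem, and their regret is bounded in terms of its rate and distortion. We show that the choice is unnecessary. Under the information-ratio condition on which those bounds rest, a single agent with no target and no hyperparameter meets the bound for every target, horizon and discount factor at once, including in contextual and nonstationary environments. This agent can be run in polynomial time from posterior samples, whereas finding a useful target can require exponentially many. We then extend the result to episodic reinforcement learning. There we give a polynomial-time agent whose regret, for every prior and with no information-ratio assumption, is governed by the rate-distortion function of the optimal value function alone.

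## 1 Introduction

Most of what can be known about a complex environment is not worth the cost of finding out. Russo and Van Roy (2022) made this precise with a *learning target*: a random variable that carries few bits about the environment yet suffices for acting well. An agent that is handed such a target has regret controlled by two quantities. One is the target's *rate*, the information it carries. The other is its *distortion*, the reward it gives up.

Arumugam and Van Roy (2021a) asked how an agent could choose the target for itself. Their algorithm, BLASTS, solves a rate-distortion problem in each period and then probability matches. Suppose that $\Gamma$ bounds the information ratio of all target actions, and that BLASTS is tuned to $\Gamma$ and the horizon $T$. Its regret is then at most
$$2\sqrt{\Gamma T\,\mathbb I(\mathcal E;\tilde A)}+2T\epsilon \tag{1}$$
for every target action $\tilde A$ with root-mean-square shortfall $\epsilon$.

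The difficulty lies in the choosing. When there are contexts, a target action is an entire policy. When the environment drifts, it is a sequence of future actions. Implementations compress a finite set of posterior samples in place of the posterior, and (1) does not cover that substitution. This leads to a more basic question: *does an agent need to decide what to learn at all?*

Under the condition that yields (1), it does not. We prove four things.

1. One hyperparameter-free agent satisfies (1), with the leading constant halved, for all targets and horizons simultaneously (Theorem 1). It also adapts to rates other than $\sqrt T$ (Theorem 2).
2. This agent can be run with polynomially many posterior samples and in polynomial time, however many contexts or environments there are (Theorem 3).
3. In episodic reinforcement learning with $S$ states, $K$ controls and $L$ steps, a polynomial-time agent has regret at most $5\sqrt{SKL^3T\,\mathbb I(\mathcal E;\chi)}$, plus twice the total distortion and a constant. This holds for every prior and every target $\chi$ that certifies a value (Theorem 4).
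4. Deciding can be exponentially harder than learning. On one family of problems, BLASTS with its prescribed tuning has linear regret unless it draws exponentially many samples, and no other sample-based procedure finds a useful target cheaply (Theorem 5).

The first result comes from an exchange of quantifiers. Earlier analyses use the fact that each target has a good action distribution. We show that one action distribution is good for all targets, so the target is needed only in the analysis.

Section 2 collects background and Section 3 formulates the problem. Section 4 presents the agents and Section 5 their regret bounds. Section 6 gives the separation. Earlier work is discussed in Appendix A, and the remaining appendices contain the proofs.

## 2 Background

### 2.1 Information Theory

We write $\mathbb I$ for mutual information and $D$ for relative entropy, both in nats. We use the chain rule, the data-processing inequality and the joint convexity of $D$ (Cover and Thomas, 2006), along with the Donsker–Varadhan inequality.

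**Fact 1.** For distributions $P,Q$ and bounded $f$, $\;D(P\|Q)\ge \mathbb E_P[f]-\log\mathbb E_Q[e^f]$.

### 2.2 Minimax Duality

**Fact 2** (Sion, 1958). Let $U$ and $W$ be convex subsets of Euclidean spaces, with $U$ compact. If $G:U\times W\to\mathbb R$ is continuous, convex in its first argument and concave in its second, then $\min_U\sup_W G=\sup_W\min_U G$.

## 3 Sequential Decision-Making & Learning Targets

### 3.1 Problem Formulation

The environment $\mathcal E$ is a random variable with an arbitrary prior. In period $t=0,1,\dots$, the agent sees a context $X_t$, takes an action $A_t\in\mathcal A$, observes $O_{t+1}\in\mathcal O$ and earns $r(A_t,O_{t+1})\in[0,1]$. The context, action and observation sets are finite. The history is $H_t=(X_0,A_0,O_1,\dots,O_t,X_t)$. Actions depend only on the history and on the agent's own randomness.

The pair $(\mathcal E,H_t)$ determines a *model* $M_t$, and $O_{t+1}$ is drawn from $M_t(\cdot\mid A_t)$. Contexts may depend arbitrarily on the environment and the past. Put
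$$\bar r_t(a)=\sum_o M_t(o\mid a)\,r(a,o),\qquad R_t^\star=\max_a\bar r_t(a),$$
$$\operatorname{Regret}(T)=\mathbb E\sum_{t<T}\big(R_t^\star-\bar r_t(A_t)\big).$$

The setting of Arumugam and Van Roy (2021a) is the *stationary* case, in which there are no contexts and $M_t$ depends only on $\mathcal E$.

### 3.2 Target Actions

A *learning target* is a random variable $\chi$ that is conditionally independent of the interaction given $\mathcal E$. Its rate is $\mathbb I(\mathcal E;\chi)$. A *target action* for period $t$ is an $\mathcal A$-valued function $\tilde A_t$ of $(\chi,H_t)$. Thus $\chi$ may be a single action, a policy or a sequence of actions.

### 3.3 Value Targets

In episodic reinforcement learning, each period is an episode and $M_t$ is a Markov decision process (MDP). It has $S$ states, $K$ controls, $L$ steps and a fixed initial state $s_1$. An action is a deterministic Markov policy. An observation is a trajectory $(s_h,u_h,\rho_h)_{h\le L}$ of states, controls and nonnegative rewards, and the period's reward is $\sum_h\rho_h\le 1$.

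Given functions $Q_1,\dots,Q_L$ of a state and a control, write $V_h(s)=\max_uQ_h(s,u)$ and $V_{L+1}=0$. Call a $[0,1]$-valued $\tilde Q$ a *certificate* for an MDP if
$$\tilde Q_h(s,u)\le\mathbb E\big[\rho_h+\tilde V_{h+1}(s_{h+1})\,\big|\,s_h=s,u_h=u\big]\quad\text{for all }h,s,u. \tag{2}$$
The greedy policy of a certificate earns at least $\tilde V_1(s_1)$ in expectation.

A *value target* is a learning target $\chi$ such that $(\chi,H_t)$ determines a certificate $\tilde Q_t$ for $M_t$ in every episode. The optimal action-value function $Q^\star_t$ is a certificate. A certificate can also be far simpler: it may describe one good route and vanish elsewhere.

## 4 Approach

### 4.1 Notation

A subscript $t$ on $\mathbb E$ or $\mathbb I$ means that the quantity is evaluated under the posterior given the realized $H_t$. For an action distribution $\pi$, a target action $\tilde A$ and a target or target action $Y$, define the expected regret, distortion and information gain
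$$\Delta_t(\pi)=\sum_a\pi(a)\,\mathbb E_t[R_t^\star-\bar r_t(a)],\qquad \epsilon_t(\tilde A)=\mathbb E_t[R_t^\star-\bar r_t(\tilde A)],$$
$$g_t(Y,\pi)=\sum_a\pi(a)\,\mathbb I_t(Y;O_{t+1}\mid A_t=a).$$
We write $\pi_t$ for the law of $A_t$ given $H_t$, and $\bar M_t=\mathbb E_t[M_t]$ for the posterior predictive model.

**Assumption 1.** At every history, each target action $\tilde A$ admits some $\pi$ with $\big(\Delta_t(\pi)-\epsilon_t(\tilde A)\big)_+^2\le\Gamma\,g_t(\tilde A,\pi)$.

The bound (1) assumes that probability matching supplies such a $\pi$, so its hypothesis implies Assumption 1. By the argument of Russo and Van Roy (2016), the assumption always holds with $\Gamma=|\mathcal A|/2$. Structure in the rewards or the feedback can make $\Gamma$ much smaller.

### 4.2 Target-Free Information-Directed Sampling

Our first agent evaluates an action distribution against the least favorable target. For $\psi\ge0$, let
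$$\Phi_t(\pi,\psi)=\sup_{\tilde A}\Big\{\Delta_t(\pi)^2-2\Delta_t(\pi)\,\epsilon_t(\tilde A)-\psi\,g_t(\tilde A,\pi)\Big\}.$$
The first two terms are the usual numerator $(\Delta-\epsilon)^2$ with $\epsilon^2$ removed. Removing it makes the expression concave in the target.

> **Algorithm 1: Target-free information-directed sampling (TF-IDS).** In period $t$:
> 1. Find the least $\psi\ge0$ for which some $\pi$ has $\Phi_t(\pi,\psi)\le0$.
> 2. Sample $A_t$ from such a $\pi$.

The agent uses only the posterior distribution of the current model $M_t$. It never evaluates a rate, and it is not told $\Gamma$ or the horizon.

### 4.3 Drift Q-Learning

In reinforcement learning there are exponentially many policies, so Algorithm 1 is no longer tractable. Our second agent runs a form of Q-learning on imagined episodes, each generated by a fresh posterior sample. All values drift upward, so a neglected control is eventually tried.

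> **Subroutine Drift$(\eta)$.** Set $Q^0\equiv1$ and $N=\lceil1/\eta\rceil$. For $k=0,\dots,N-1$:
> 1. Let $a_k$ be a greedy policy for $Q^k$.
> 2. From episodes drawn from $\bar M_t(\cdot\mid a_k)$, form estimates $\hat F^k_h(s,u)$, accurate to within $\eta$, of
> $$F_h^k(s,u)=\mathbb E_{\bar M_t(\cdot\mid a_k)}\big[\mathbf 1\{s_h=s,u_h=u\}\big(\rho_h+V^k_{h+1}(s_{h+1})-Q^k_h(s,u)\big)\big].$$
> 3. Set $Q_h^{k+1}=Q_h^k+\hat F_h^k+(L-h+2)\eta$, clipped to $[0,1]$.
>
> Return the uniform distribution on $a_0,\dots,a_{N-1}$.

The agent sets the drift in proportion to its own expected regret.

> **Algorithm 2: Drift Q-learning.** In episode $t$:
> 1. For $j=1,\dots,T$, put $\delta_j=j/T$ and $\pi^j=\mathrm{Drift}\big(\delta_j/(4SKL^2)\big)$. From posterior samples, form an estimate $\hat\Delta_j\in[0,1]$ of $\Delta_t(\pi^j)$, accurate to within $1/T$.
> 2. If $\hat\Delta_j<2\delta_j$ for all $j$, sample $A_t$ from $\pi^1$.
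> 3. Otherwise, take the largest $j$ with $\hat\Delta_j\ge2\delta_j$. Choose $p\in[0,1]$ with $p\hat\Delta_j+(1-p)\hat\Delta_{j+1}\in[2\delta_j,2\delta_{j+1}]$, and sample $A_t$ from $p\pi^j+(1-p)\pi^{j+1}$.

In step 3, $j<T$ because $2\delta_T>1$. A suitable $p$ exists because $\hat\Delta_j\ge2\delta_j$ and $\hat\Delta_{j+1}<2\delta_{j+1}$. Sample sizes are chosen so that all estimates in an episode are accurate with probability at least $1-1/T$.

## 5 Regret Analysis

We begin with the exchange of quantifiers.

**Lemma 1.** *Under Assumption 1, at every history there is a $\pi$ with $\Phi_t(\pi,\Gamma)\le0$.*

Whenever TF-IDS incurs more than twice the distortion of a target action, it must therefore be learning about that action.

**Corollary 1.** *TF-IDS is well defined. Under Assumption 1, for every history and every target action $\tilde A$,*
$$\Delta_t(\pi_t)\le2\epsilon_t(\tilde A)+\sqrt{\Gamma\,g_t(\tilde A,\pi_t)}.$$

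As in Russo and Van Roy (2022), the total information gained about a target is at most its rate.

**Lemma 2.** *For every agent, target $\chi$ and period $\tau$, $\;\mathbb E_\tau\sum_{t\ge\tau}g_t(\chi,\pi_t)\le\mathbb I_\tau(\mathcal E;\chi)$.*

Together these give our first main result.

**Theorem 1.** *Under Assumption 1, for every target $\chi$ with target actions $(\tilde A_t)$, every $\tau$ and all square-summable weights $w_t\ge0$, TF-IDS satisfies*
$$\mathbb E_\tau\sum_{t\ge\tau}w_t\big(R_t^\star-\bar r_t(A_t)\big)\le\sqrt{\Gamma\,\mathbb I_\tau(\mathcal E;\chi)\sum_{t\ge\tau}w_t^2}\;+\;2\,\mathbb E_\tau\sum_{t\ge\tau}w_t\,\epsilon_t(\tilde A_t).$$

In the stationary case, take $\chi=\tilde A_t=\tilde A$. The $T$-period regret and the $\gamma$-discounted regret from period $\tau$ are then at most
$$\sqrt{\Gamma T\,\mathbb I_\tau(\mathcal E;\tilde A)}+2T\epsilon_\tau(\tilde A)\qquad\text{and}\qquad\sqrt{\frac{\Gamma\,\mathbb I_\tau(\mathcal E;\tilde A)}{1-\gamma^2}}+\frac{2\epsilon_\tau(\tilde A)}{1-\gamma}.$$
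These improve on all three regret theorems of Arumugam and Van Roy (2021a). The leading constant is halved, mean shortfall replaces root-mean-square shortfall, and one agent serves every $T$ and $\gamma$. Relative to the bound for an agent that is handed the best target (Russo and Van Roy, 2022), the only loss is the factor 2 on distortion.

The same agent also exploits trade-offs between regret and information that Assumption 1 does not capture.

**Theorem 2.** *Let $\lambda,\delta\ge0$. Suppose that at every history, each target action $\tilde A$ admits a $\pi$ with $\Delta_t(\pi)\le\epsilon_t(\tilde A)+\lambda g_t(\tilde A,\pi)+\delta$. Then for every target and every $T$, TF-IDS satisfies*
$$\operatorname{Regret}(T)\le3\lambda\,\mathbb I(\mathcal E;\chi)+4\delta T+2\,\mathbb E\sum_{t<T}\epsilon_t(\tilde A_t).$$

We turn to computation. Drawing a posterior sample of $M_t$ counts as one oracle call.

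**Theorem 3.** *There is an agent that, given $T$, uses $\operatorname{poly}(|\mathcal A|,|\mathcal O|,T)$ time and posterior samples per period and has the following guarantee. For every $\Gamma$ satisfying Assumption 1 and every target,*
$$\operatorname{Regret}(T)\le\sqrt{\Gamma T\,\mathbb I(\mathcal E;\chi)}+2\,\mathbb E\sum_{t<T}\epsilon_t(\tilde A_t)+2.$$

In reinforcement learning, the obstacle is that $\bar M_t$ is a mixture of MDPs and is generally not Markov. The next lemma requires neither the Markov property of $\bar M_t$ nor convergence of the iterates $Q^k$.

**Lemma 3.** *Suppose the estimates in $\mathrm{Drift}(\eta)$ are accurate, and let $\pi$ be its output. Let $M$ be any mixture of MDPs that share a certificate $\tilde Q$. Then*
$$\tilde V_1(s_1)-\sum_a\pi(a)\,\mathbb E_t[\bar r_t(a)]\le4SKL^2\eta+\frac{3L}{2\eta}\sum_a\pi(a)\,D\big(M(\cdot\mid a)\,\|\,\bar M_t(\cdot\mid a)\big).$$

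This yields our second main result.

**Theorem 4.** *Drift Q-learning uses $\operatorname{poly}(S,K,L,T)$ time and posterior samples per episode. For every prior and every value target $\chi$,*
$$\operatorname{Regret}(T)\le5\sqrt{SKL^3\,T\,\mathbb I(\mathcal E;\chi)}+2\,\mathbb E\sum_{t<T}\big(R_t^\star-\tilde V_{t,1}(s_1)\big)+8.$$

**Corollary 2.** *Let $\mathcal R(\epsilon)$ be the infimum of $\mathbb I(\mathcal E;\chi)$ over targets for which $(\chi,H_t)$ determines $Q_t^\star$ to within $\epsilon$ in every entry, for all $t<T$. Drift Q-learning satisfies*
$$\operatorname{Regret}(T)\le\inf_{\epsilon\ge0}\Big\{5\sqrt{SKL^3\,T\,\mathcal R(\epsilon)}+4LT\epsilon\Big\}+8.$$

The dynamics may vary with context and time in ways that can never be learned. Only information about values is charged.

In this setting, the rate of a good *policy* cannot replace the rate of a value target. Consider a combination lock with two states and a fixed, uniformly random sequence of correct controls. At each step one state is "alive", beginning with $s_1$. The agent stays alive only by using the correct control, and it earns 1 if all $L$ controls are correct. In every episode, redraw the identity of the alive state independently and uniformly at each step after the first.

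The observed states then carry no information, so each episode tests one sequence. Every agent has regret at least $T/2$ when $T\le K^L/2$, although an optimal policy has rate only $L\log K$.

## 6 The Cost of Deciding

We now show that computing a target can be the hardest part of the problem. Fix positive integers $b,n$, a number $\epsilon\in(0,1/2]$, and a codebook $C$ listing $2^b$ strings from $\{0,1\}^n$. The environment is a pair $\mathcal E=(\omega,\theta)$ of independent strings:

- $\omega$ is uniform on $\{0,1\}^n$.
- $\theta$ is a uniformly chosen codeword in which each coordinate is independently replaced by a fair bit with probability $2\epsilon$.

Contexts are independent and uniform on $\{1,\dots,n\}$. In context $x$ there are four actions. The agent may guess the bit $\omega_x$, earning 1 if it is right, or guess the bit $\theta_x$, earning $1-\epsilon$ if it is right. It observes whether its guess was right. Optimal behavior uses only $\omega$, but only $\theta$ has structure that generalizes across contexts.

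This is also a stationary problem if we regard policies as actions and include the context in the observation. BLASTS applies in that form, with $\Gamma=2$. With $Z$ samples and multiplier $\beta>0$, it minimizes
$$\mathbb I(\mathcal E;\tilde A)+\beta\,\mathbb E\big[(R^\star-\bar r(\tilde A))^2\big]$$
under the empirical distribution of the samples, and then probability matches. We take this minimization to be exact.

**Theorem 5.** *Let $n\ge4T$.*

*(a) For every codebook, the agent of Theorem 3 uses $\operatorname{poly}(T)$ samples and has regret at most $\sqrt{2bT}+4\epsilon T+2$.*

*(b) For every codebook, Thompson sampling has regret at least $T/4$. So does BLASTS whenever $\log Z\le\beta\epsilon^2/16$.*

*(c) Consider any procedure that is not told $C$, receives at most $2^{b-1}$ samples from the prior, and outputs a channel from environments to policies. For some codebook, the resulting target has expected distortion at least $1/8$ or expected rate at least $\epsilon n/8$.*

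For example, take $T\ge16$, $\epsilon=T^{-1/4}$, $b=\lceil\sqrt T\rceil$ and $n=T^2$. The target-free agent has regret $O(T^{3/4})$. With its prescribed $\beta=T/\Gamma$, BLASTS has linear regret unless it draws more than $e^{\sqrt T/32}$ samples per period. By part (c), any replacement for its Blahut–Arimoto step also needs $e^{\Omega(\sqrt T)}$ samples to produce a useful initial target.

## 7 Conclusion

When the information ratio is bounded for all targets, an agent can attain the rate-distortion regret bound without solving a rate-distortion problem. The same holds for value targets in episodic reinforcement learning, with no information-ratio assumption. Skipping the choice of target can save exponentially many posterior samples.

Our results do not address problems in which only special targets have a small information ratio, such as bandits with infinitely many independent arms. The bound (1) is vacuous there as well. We have not optimized the running times, and we do not claim that the power of $L$ in Theorem 4 is sharp.

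## References

- Abe, N. and Long, P. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Arumugam, D. and Van Roy, B. (2021a). Deciding what to learn: A rate-distortion approach. *ICML*.
- Arumugam, D. and Van Roy, B. (2021b). The value of information when deciding what to learn. *NeurIPS*.
- Arumugam, D. and Van Roy, B. (2022). Deciding what to model: Value-equivalent sampling for reinforcement learning. *NeurIPS*.
- Cover, T. and Thomas, J. (2006). *Elements of Information Theory*. Wiley.
- Dong, S. and Van Roy, B. (2018). An information-theoretic analysis for Thompson sampling with many actions. *NeurIPS*.
- Dong, S., Van Roy, B. and Zhou, Z. (2022). Simple agent, complex environment: Efficient reinforcement learning with agent states. *JMLR*.
- Foster, D., Kakade, S., Qian, J. and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
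- Foster, D. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- Foster, D., Rakhlin, A., Sekhari, A. and Sridharan, K. (2022). On the complexity of adversarial decision making. *NeurIPS*.
- Glasgow, M. and Rakhlin, A. (2023). Tight bounds for γ-regret via the decision-estimation coefficient. arXiv:2303.03327.
- Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Jeon, H. J., Zhu, Y. and Van Roy, B. (2022). An information-theoretic framework for supervised learning. arXiv:2203.00246.
- Lattimore, T. and György, A. (2021). Mirror descent and the information ratio. *COLT*.
- Levy, O., Cohen, A., Cassel, A. and Mansour, Y. (2023). Efficient rate optimal regret for adversarial contextual MDPs using online function approximation. *ICML*.
- Liu, H., Wei, C.-Y. and Zimmert, J. (2025). Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974.
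- Min, S. and Russo, D. (2023). An information-theoretic analysis of nonstationary bandit learning. arXiv:2302.04452.
- Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- Russo, D. and Van Roy, B. (2018). Learning to optimize via information-directed sampling. *Operations Research*.
- Russo, D. and Van Roy, B. (2022). Satisficing in time-sensitive bandit learning. *Mathematics of Operations Research*. arXiv:1803.02855.
- Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*.
- Sutton, R. (1990). Integrated architectures for learning, planning, and reacting based on approximating dynamic programming. *ICML*.
- Xu, Y. and Zeevi, A. (2023). Bayesian design principles for frequentist sequential learning. *ICML*.

## A Related Work

The information ratio and information-directed sampling are due to Russo and Van Roy (2016, 2018). Rate-distortion regret bounds were developed by Russo and Van Roy (2022), and by Min and Russo (2023) for nonstationary bandits. Arumugam and Van Roy (2021a, 2021b, 2022) let the agent compute the target. In all of these rate-distortion results, the agent acts on a particular target.

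Targets have also served purely as analytical devices. Dong and Van Roy (2018) analyze Thompson sampling through a specially constructed compression. Theorem 5(b) shows that Thompson sampling cannot compete with all targets. Jeon et al. (2022) bound the error of Bayesian *prediction* by a rate-distortion function that the predictor never computes. Theorem 1 is a counterpart for decisions.

The closest techniques come from the decision-estimation coefficient and its relatives. Inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) and its generalization by Foster et al. (2021) choose one action distribution that is good against every alternative model. Combining their inequalities with Lemma 2 would give a tuned, worst-case version of Theorem 1 for convex model classes, though we have not seen that consequence drawn. Minimax arguments for information ratios appear in Lattimore and György (2021), Foster et al. (2022) and Xu and Zeevi (2023). Glasgow and Rakhlin (2023) tune the amount of exploration anew in each period. What is new in Theorem 1 is that the minimax ranges over all targets at the current posterior, with an objective that preserves $\Gamma$ exactly and needs no tuning.

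In reinforcement learning, the efficient reductions of Foster et al. (2021) and Levy et al. (2023) pay for estimating the dynamics. Liu et al. (2025) pay only for a class of value functions, but they fix that class in advance and solve a saddle-point problem over distributions of models. Drift Q-learning borrows from Dyna (Sutton, 1990) the idea of planning with a bonus that grows under neglect. At a fixed point, its bonus is inversely proportional to visitation probability, as in log-barrier methods. Dong et al. (2022) showed that optimistic Q-learning tolerates non-Markov dynamics. The lock in Section 5 is a version of a standard construction for mixtures of MDPs.

## B Regret Analysis for Target Actions

**Proof of Lemma 1.** Fix a history, and let $\mu$ be the posterior law of $M_t$. Associate with a target action the array
$$J(x,a,o)=\mathbb E_t\big[\mathbf 1\{\tilde A=x\}\,M_t(o\mid a)\big],\qquad x,a\in\mathcal A,\ o\in\mathcal O.$$
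The arrays that arise are exactly those of the form $\int w(x\mid M)\,M(o\mid a)\,\mu(dM)$ for a probability kernel $w$. They form a convex set $\mathcal J(\mu)$.

The law $q$ of $\tilde A$ is linear in $J$, and
$$\epsilon_t(\tilde A)=\mathbb E_t[R_t^\star]-\sum_{x,o}J(x,x,o)\,r(x,o),$$
$$g_t(\tilde A,\pi)=\sum_a\pi(a)\,D\big(J(\cdot,a,\cdot)\,\big\|\,q\otimes\bar M_t(\cdot\mid a)\big).$$
So $\epsilon_t$ is affine in $J$. Since $\bar M_t$ does not depend on the target, joint convexity of $D$ makes $g_t$ convex in $J$. It is also continuous, being an average of mutual informations on finite alphabets.

Hence $G(\pi,J)=\Delta_t^2-2\Delta_t\epsilon_t-\Gamma g_t$ is continuous, convex in $\pi$ and concave in $J$. For $\Delta,\epsilon\ge0$ we have $\Delta^2-2\Delta\epsilon\le(\Delta-\epsilon)_+^2$. Assumption 1 therefore gives $\sup_J\min_\pi G\le0$, and Fact 2 gives $\min_\pi\sup_JG\le0$. ∎

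**Proof of Corollary 1.** The function $\Phi_t$ is a supremum of continuous functions. The set of pairs $(\pi,\psi)$ with $0\le\psi\le\Gamma$ and $\Phi_t(\pi,\psi)\le0$ is therefore compact, and it is nonempty by Lemma 1. So the least $\psi$ exists and is at most $\Gamma$.

For every target action, then, $\Delta_t^2\le2\Delta_t\epsilon_t+\Gamma g_t$ at $\pi_t$. The claim follows from the implication
$$\Delta^2\le2\Delta\epsilon+B\ \Longrightarrow\ \Delta\le\epsilon+\sqrt{\epsilon^2+B}\le2\epsilon+\sqrt B, \tag{3}$$
valid for $\epsilon,B\ge0$. ∎

**Proof of Lemma 2.** Given $H_t$, the action is independent of $\chi$, so $g_t(\chi,\pi_t)=\mathbb I_t(\chi;(A_t,O_{t+1}))$. By the chain rule, the expected sum over $\tau\le t<m$ is at most $\mathbb I_\tau(\chi;H_m)$, because contexts contribute only nonnegative terms. Since $\chi$ and $H_m$ are independent given $(\mathcal E,H_\tau)$, this is at most $\mathbb I_\tau(\chi;\mathcal E)$. Let $m\to\infty$. ∎

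**Proof of Theorem 1.** Data processing gives $g_t(\tilde A_t,\pi_t)\le g_t(\chi,\pi_t)$. Multiply the inequality of Corollary 1 by $w_t$, sum over $t$ and take expectations. By Cauchy–Schwarz,
$$\mathbb E_\tau\sum_{t\ge\tau}w_t\sqrt{\Gamma g_t(\chi,\pi_t)}\le\sqrt{\Gamma\sum_{t\ge\tau}w_t^2\cdot\mathbb E_\tau\sum_{t\ge\tau}g_t(\chi,\pi_t)}.$$
Lemma 2 completes the proof. ∎

**Proof of Theorem 2.** Fix a history and put $m=\min_\pi\Delta_t(\pi)$. The constant target action equal to a greedy action has distortion $m$ and zero information gain.

If $m\le2\delta$, apply Corollary 1 to this constant target, with $\Gamma=|\mathcal A|/2$. It gives $\Delta_t(\pi_t)\le4\delta$.

Now suppose $m>2\delta$. Apply Fact 2 to $\Delta_t-\epsilon_t-\lambda g_t$, as in Lemma 1. This gives one $\pi'$ such that
$$\Delta_t(\pi')\le\epsilon_t(\tilde A)+\lambda g_t(\tilde A,\pi')+\delta\quad\text{for all }\tilde A.$$
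The constant target shows that $\Delta_t(\pi')\le m+\delta\le3m/2$. Since $\delta\le\Delta_t(\pi')/2$, we also have $\Delta_t(\pi')-2\epsilon_t(\tilde A)\le2\lambda g_t(\tilde A,\pi')$. Multiplying by $\Delta_t(\pi')$ gives $\Phi_t(\pi',3\lambda m)\le0$.

TF-IDS thus selects some $\psi\le3\lambda m\le3\lambda\Delta_t(\pi_t)$. Dividing its defining inequality by $\Delta_t(\pi_t)>0$ yields $\Delta_t(\pi_t)\le2\epsilon_t(\tilde A)+3\lambda g_t(\tilde A,\pi_t)$.

In both cases, $\Delta_t(\pi_t)\le2\epsilon_t(\tilde A_t)+3\lambda g_t(\chi,\pi_t)+4\delta$. Sum over $t$ and apply Lemma 2. ∎

**Proof of Theorem 3.** Write $k=|\mathcal A|$ and $\zeta=1/(6T^2)$. We may assume $\Gamma\le k/2$. Fix a history. Let $\hat\mu$ be the empirical law of $Z$ posterior samples of $M_t$, and let $\hat\Phi$ be $\Phi_t$ computed under $\hat\mu$.

*Approximation.* The support function of $\mathcal J(\mu)$ is
$$c\mapsto\int\max_x\sum_{a,o}c(x,a,o)\,M(o\mid a)\,\mu(dM).$$
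On the cube $\|c\|_\infty\le1$, which has dimension $k^2|\mathcal O|$, the integrand is bounded by $k$ and is $k$-Lipschitz in the sup norm.

Apply Hoeffding's inequality on a net of this cube. With $Z=\operatorname{poly}(k,|\mathcal O|,1/\alpha,\log T)$, the following hold with probability at least $1-1/T$:

- The support functions of $\mathcal J(\mu)$ and $\mathcal J(\hat\mu)$ differ by at most $\alpha$ on the cube. Equivalently, the closures of these convex sets are within Hausdorff distance $\alpha$ in $\ell_1$.
- The means of $R^\star_t$ and of each $\bar r_t(a)$ under $\mu$ and $\hat\mu$ differ by at most $\alpha$.

Each mutual information in $g_t$ is a signed sum of entropies of $J(\cdot,a,\cdot)$ and its marginals, and $z\log z$ is Hölder continuous with exponent $1/2$ on $[0,1]$. Therefore $|\hat\Phi-\Phi_t|\le\operatorname{poly}(k,|\mathcal O|)\sqrt\alpha$, uniformly over $\pi$ and $\psi\in[0,k]$. Choose an inverse-polynomial $\alpha$ that makes this at most $\zeta$.

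*Computation.* Evaluating $\hat\Phi(\pi,\psi)$ means maximizing an explicit, bounded, concave function of the kernel $w$ over a product of $Z$ simplices. The result is convex in $\pi$. The ellipsoid method (Grötschel et al., 1988) therefore finds, in polynomial time, a $\zeta$-minimizer of $\hat\Phi(\cdot,\psi)$ and its value to within $\zeta$.

The agent does this for $\psi=0,\zeta/k,2\zeta/k,\dots$ up to $k$. It samples from the first minimizer $\pi$ whose computed value is at most $3\zeta$, and acts arbitrarily if there is none.

*Regret.* On the event above, Lemma 1 shows that the search stops no later than the first grid point that is at least $\Gamma$. The accepted pair thus has $\psi\le\Gamma+\zeta/k$ and $\Phi_t(\pi,\psi)\le5\zeta$. Since $g_t(\tilde A,\pi)\le\log k\le k$, we obtain $\Phi_t(\pi,\Gamma)\le6\zeta=1/T^2$. By (3),
$$\Delta_t(\pi)\le2\epsilon_t(\tilde A)+\sqrt{\Gamma g_t(\tilde A,\pi)}+1/T.$$
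Now average over the samples. Both $\Delta_t$ and $g_t$ are linear in $\pi$, and the failure event costs at most $1/T$. Jensen's inequality gives Corollary 1 with an additional $2/T$. Conclude as in Theorem 1. ∎

## C Regret Analysis for Value Targets

**Proof of Lemma 3.** Let $P_k=\bar M_t(\cdot\mid a_k)$ and $\kappa_k=3D(M(\cdot\mid a_k)\|P_k)$. We may assume that every $\kappa_k$ is finite.

Rewards and values are nonnegative, so $Q_h^k+F_h^k\ge0$. With accurate estimates, clipping at zero never occurs, and
$$\min\{1,\;Q_h^k+F_h^k+(L-h+1)\eta\}\;\le\;Q_h^{k+1}\;\le\;Q_h^k+F_h^k+(L-h+3)\eta. \tag{4}$$

*Step 1: the policies earn nearly what the iterates promise.* Since $a_k$ is greedy, $Q^k_h(s_h,u_h)=V_h^k(s_h)$ along its trajectories. Telescoping over $h$ gives
$$\sum_{h,s,u}F_h^k(s,u)=\mathbb E_t[\bar r_t(a_k)]-V_1^k(s_1).$$
Summing the upper bound in (4) over $k$ gives
$$\frac1N\sum_{k<N}F_h^k(s,u)\ge-\frac1N-(L-h+3)\eta\ge-(L-h+4)\eta.$$
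Because $\sum_h(L-h+4)=L(L+7)/2\le4L^2$,
$$\frac1N\sum_{k<N}\big(V_1^k(s_1)-\mathbb E_t[\bar r_t(a_k)]\big)\le4SKL^2\eta. \tag{5}$$

*Step 2: a violation of the certificate is informative.* Fix $k,h,s,u$, and define
$$E=\{s_h=s,u_h=u\},\qquad d=P_k(E),\qquad\xi=\tilde Q_h(s,u)-\rho_h-\tilde V_{h+1}(s_{h+1}).$$
Let $v\in[0,1]$ be the positive part of $\mathbb E_{P_k}[\xi\mid E]$, with $v=0$ if $d=0$. We claim that
$$d\,v^2\le\kappa_k. \tag{6}$$

Assume $v>0$ and put $f=-v\xi\mathbf 1_E$. By (2), $f$ has nonnegative mean under each MDP in the mixture, and hence under $M(\cdot\mid a_k)$. The variable $\xi$ lies in an interval of length 2, so Hoeffding's lemma gives $\mathbb E_{P_k}[e^{-v\xi}\mid E]\le e^{-v^2/2}$. Thus
$$\mathbb E_{P_k}[e^f]\le1-d\,(1-e^{-v^2/2})\le1-dv^2/3.$$
Fact 1 now gives (6).

*Step 3: the iterates stay nearly above the certificate.* Define $y_0=0$ and $y_{k+1}=\big(\sqrt{y_k^2+\kappa_k}-\eta\big)_+$. We show by induction on $k$ that
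$$\tilde Q_h(s,u)-Q_h^k(s,u)\le(L-h+1)\,y_k\quad\text{for all }h,s,u. \tag{7}$$
This holds for $k=0$ because $Q^0\equiv1$. If it holds for $k$, then $\tilde V_{h+1}-V_{h+1}^k\le(L-h)y_k$. With the notation of Step 2, at the entry $(s,u)$,
$$\begin{aligned}
\tilde Q_h-Q_h^k-F_h^k&=(1-d)(\tilde Q_h-Q_h^k)+\mathbb E_{P_k}\big[\mathbf 1_E\big(\xi+\tilde V_{h+1}(s_{h+1})-V_{h+1}^k(s_{h+1})\big)\big]\\
&\le(1-d)(L-h+1)y_k+dv+d(L-h)y_k\\
&=(L-h)y_k+\big[(1-d)y_k+dv\big].
\end{aligned}$$
By convexity of the square and (6), the bracket is at most $\sqrt{(1-d)y_k^2+dv^2}\le\sqrt{y_k^2+\kappa_k}$. The whole expression is therefore at most $(L-h+1)\sqrt{y_k^2+\kappa_k}$. The lower bound in (4), together with $\tilde Q\le1$, gives (7) for $k+1$.

*Step 4: summation.* The recursion implies $y_{k+1}^2+2\eta y_{k+1}\le y_k^2+\kappa_k$. Telescoping gives $\sum_{k<N}y_k\le\frac1{2\eta}\sum_{k<N}\kappa_k$. By (7),
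$$\frac1N\sum_{k<N}\big(\tilde V_1(s_1)-V_1^k(s_1)\big)\le\frac{L}{2\eta}\cdot\frac1N\sum_{k<N}\kappa_k.$$
Adding (5) proves the lemma. ∎

**Proof of Theorem 4.** Every estimated quantity is the mean of a bounded variable, obtained from a sampled MDP by simulation or dynamic programming. There are polynomially many such quantities, and each is needed to inverse-polynomial accuracy. Hoeffding's inequality and a union bound give the stated cost.

Fix a history, and condition on the agent's simulations being accurate. These simulations are independent of $(\mathcal E,\chi)$ given $H_t$. Put $\epsilon=\mathbb E_t[R_t^\star-\tilde V_{t,1}(s_1)]\ge0$ and $B=6SKL^3$.

The model $M^\chi=\mathbb E_t[M_t\mid\chi]$ is a mixture of MDPs that share the certificate $\tilde Q_t$. Moreover,
$$\mathbb E_t\sum_a\pi(a)\,D\big(M^\chi(\cdot\mid a)\,\|\,\bar M_t(\cdot\mid a)\big)=g_t(\chi,\pi).$$
Applying Lemma 3 to $M^\chi$ and averaging over $\chi$ gives, for every $i$,
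$$\Delta_t(\pi^i)\le\epsilon+\delta_i+B\,g_t(\chi,\pi^i)/\delta_i. \tag{8}$$

Let $\pi$ be the distribution that the agent selects. If it comes from step 2 of Algorithm 2, then $\Delta_t(\pi)\le3/T$. Otherwise,
$$2\delta_j-1/T\le\Delta_t(\pi)\le2\delta_j+3/T.$$
Mixing (8) for $i=j$ and $i=j+1$ gives $\Delta_t(\pi)\le\epsilon+\delta_j+1/T+Bg_t(\chi,\pi)/\delta_j$. Hence $\delta_j\le\epsilon+2/T+Bg_t(\chi,\pi)/\delta_j$, and (3) yields $\delta_j\le\epsilon+2/T+\sqrt{Bg_t(\chi,\pi)}$. In both cases,
$$\Delta_t(\pi)\le2\epsilon+\sqrt{24SKL^3\,g_t(\chi,\pi)}+7/T.$$
Inaccurate simulations add at most $1/T$. Average over the simulations using Jensen's inequality, sum over $t<T$, and apply Cauchy–Schwarz and Lemma 2. ∎

**Proof of Corollary 2.** Suppose $|\hat Q-Q^\star|\le\epsilon$ in every entry, where we may take $\hat Q$ to be $[0,1]$-valued. Set $\tilde Q_h=\big(\hat Q_h-(2(L-h)+1)\epsilon\big)_+$.

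Wherever $\tilde Q_h>0$, we have $\tilde Q_h\le Q_h^\star-2(L-h)\epsilon$. Also $\tilde V_{h+1}\ge V_{h+1}^\star-2(L-h)\epsilon$ for $0\le h\le L$. The Bellman equation for $Q^\star$ then gives (2), which is immediate where $\tilde Q_h=0$. Finally, $R^\star-\tilde V_1(s_1)\le2L\epsilon$, so Theorem 4 gives the bound. ∎

## D Proof of Theorem 5

Throughout, $R^\star=1$.

**(a)** Let $\chi$ be the codeword from which $\theta$ was generated, and let $\tilde A_t$ guess that $\theta_{X_t}=\chi_{X_t}$. The rate is at most $b\log2$, and the expected distortion in each period is $1-(1-\epsilon)^2\le2\epsilon$. Apply Theorem 3 with $|\mathcal A|=4$, $|\mathcal O|=2$ and $\Gamma=2$.

**(b)** Under the empirical distribution of $Z$ samples, the optimal policy has rate at most $\log Z$ and no distortion. The minimizer therefore has mean squared shortfall at most $(\log Z)/\beta\le\epsilon^2/16$, and mean shortfall at most $\epsilon/4$.

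A policy that guesses $\theta$ on a fraction $f$ of contexts has shortfall at least $\epsilon f$ in every environment. So in each period, BLASTS guesses $\theta$ with probability at most $1/4$. Thompson sampling never does.

The context has appeared before with probability at most $T/n\le1/4$. With probability at least $1/2$, then, either agent guesses a bit of $\omega$ about which it knows nothing. It is wrong half the time, so its expected regret is at least $1/4$ per period.

**(c)** Draw the codewords independently and uniformly. It suffices to prove the dichotomy for expectations that also average over the codebook.

Let $\Sigma$ comprise the samples, the indices of their codewords and the procedure's randomness. Then $\Sigma$ determines the channel. Let $i$ be the index of the codeword $c$ behind the true environment, and let $\tilde A$ be the channel's output. Given $(C,\Sigma)$, the chain $i\to\mathcal E\to\tilde A$ is Markov. The expected rate therefore satisfies
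$$\mathbb I(\mathcal E;\tilde A\mid C,\Sigma)\ge\mathbb I(\mathcal E;\tilde A\mid C,\Sigma,i)=\mathbb I(\mathcal E;\tilde A\mid c,\Sigma,i). \tag{9}$$

Let $U$ be the event that no sample has index $i$, so that $\mathbb P(U)\ge1/2$. Condition on a value of $(\Sigma,i)$ in $U$. The channel is now fixed and $c$ is uniform, so $\mathcal E$ consists of independent fair bits. Write $I_0=\mathbb I(\mathcal E;\tilde A)$ under this conditional law. We bound both rate and distortion in terms of $I_0$.

*Rate.* Let $W$ be the set of coordinates of $\theta$ that were not replaced. It is independent of $(\mathcal E,\tilde A)$ and contains each coordinate with probability $1-2\epsilon$. Given $W$, the string $c$ equals $\theta$ on $W$ and is independent noise elsewhere. By the chain rule and the independence of the bits of $\theta$,
$$\mathbb I(c;\tilde A)\le\mathbb I(\theta_W;\tilde A\mid W)\le\mathbb E\sum_{x\in W}\mathbb I\big(\theta_x;(\tilde A,\theta_{<x})\big)=(1-2\epsilon)\,\mathbb I(\theta;\tilde A)\le(1-2\epsilon)I_0.$$
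Since $c\to\mathcal E\to\tilde A$ is Markov,
$$\mathbb I(\mathcal E;\tilde A\mid c)=I_0-\mathbb I(c;\tilde A)\ge2\epsilon I_0. \tag{10}$$

*Distortion.* The mean reward of a fixed policy is an average of $n$ independent $[0,1]$-valued variables, each with mean at most $1/2$. Apply Fact 1 to the joint law of $(\mathcal E,\tilde A)$ and the product of its marginals. With Hoeffding's lemma, this gives $\lambda\,\mathbb E[\bar r(\tilde A)-1/2]\le I_0+\lambda^2/(8n)$ for all $\lambda>0$. Hence
$$\mathbb E[1-\bar r(\tilde A)]\ge\tfrac12-\sqrt{I_0/(2n)}. \tag{11}$$

If $\mathbb E[I_0\mid U]\le n/8$, then (11) and Jensen's inequality show that the expected distortion is at least $\mathbb P(U)/4\ge1/8$. Otherwise, (9) and (10) show that the expected rate is at least $\mathbb P(U)\cdot2\epsilon\cdot n/8\ge\epsilon n/8$. ∎
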